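\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\MP}{Mar\v cenko--Pastur }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Critical Ising matrices]{High-dimensional sample covariance matrices with critical planar Ising entries}
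\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $n^{-1}XX^T$, where $X$ is a $p\times n$ window of the critical Ising model on $\Z^2$ and $p/n\to y\in[0,\infty)$. We prove that $\lambda_k\sim\rho\,(\Theta(y)p/k)^{3/4}$ in probability, uniformly over $1\ll k\ll p$. Here $\rho$ is explicit and $\Theta$ is determined by a scale-invariant \MP equation. The limiting spectral distribution has tail asymptotic to $\Theta(y)(\rho/x)^{4/3}$. For $y>0$ both results also hold on the torus. This proves, in integrated form, a power law predicted by Imura, Okubo, Morita and Okunishi. For the planar window with $y>0$ we also show that the extreme eigenvalues, divided by $p^{3/4}$, converge in law to the squared singular values of the continuum magnetization field, which is the kernel of a compact operator. The logarithm of the tail of the largest one is of order $-t^8$. The corresponding upper bound on the torus rules out a recently proposed Fr\'echet limit. The main tool is a Schatten norm estimate for block spins, obtained from reflection positivity.
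\end{abstract}
\keywords{Ising model, random matrix, \MP equation, dependent entries, magnetization field, Weyl law, reflection positivity}
\subjclass[2020]{Primary 60B20; Secondary 82B20, 82B27, 60G70, 47B10}
\maketitle

\section{Introduction and Preliminaries}

Principal component analysis summarizes a large data set by the leading part of the spectrum of its sample covariance matrix. To interpret such a summary, one has to know what dependence in the data does to the eigenvalues. For independent entries the reference point is the \MP theorem \cite{MP}. Much less is known if all entries depend on one another in a nonlinear way. Fleermann and Heiny \cite{FH} approached this situation by filling the data matrix with the spins of a Curie--Weiss ferromagnet. They found that the \MP law survives, even at the critical temperature. We consider the ferromagnet whose geometry is that of the matrix itself, so that every entry interacts with its four neighbors. Here criticality changes the spectrum completely.

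For a $p\times n$ data matrix $X_n$, the sample covariance matrix is
\[
V_n:=\frac1nX_nX_n^T .
\]
We denote its eigenvalues by $\lambda_1(V_n)\ge\dots\ge\lambda_p(V_n)$ and put $\lambda_k(V_n)=0$ for $k>p$. The empirical spectral distribution (ESD) gives mass $1/p$ to each eigenvalue, and its weak limit is the limiting spectral distribution (LSD). As in \cite{FH}, we work under the growth condition
\begin{equation}\label{growth}
n=n_p\to\infty\quad\text{and}\quad p/n\to y\in[0,\infty),\qquad p\to\infty .
\end{equation}

\subsection{Background}

Two classes of dependent entries are relevant for us.

\begin{example}
Let the entries of $X_n$ be Curie--Weiss spins at inverse temperature $\beta$, and let $y>0$. By \cite{FH}, the LSD of $V_n$ is the \MP law if $\beta\le1$, and a dilation of this law if $\beta>1$. It has compact support at every temperature.
\end{example}

\begin{example}\label{ex:stationary}
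For stationary Gaussian entries, the LSD is described by an equation involving the spectral density \cite{BKV,HLN}; see \cite{CHS,PP} for long-range dependence. Banna, Merlev\`ede and Peligrad \cite{BMP} showed that a square integrable stationary function of an i.i.d.\ field has the same LSD as the Gaussian field with the same covariance. The critical Ising model is such a function \cite{BS}.
\end{example}

An LSD does not determine the $o(p)$ largest eigenvalues, which are the ones used in principal component analysis. The finer results of \cite{EKS} require summable correlations. The results of \cite{MNT} on the largest eigenvalue under long memory require independent columns. The critical Ising model has neither property.

In physics, $V_n$ with planar Ising entries is called the snapshot density matrix. Its study goes back to Matsueda \cite{Mat}. Imura, Okubo, Morita and Okunishi \cite{IOMO} predicted that at criticality the eigenvalue density decays like $x^{-7/3}$. They relied on simulations and on replacing $V_n$ by its expectation. Saberi, Saber and Moessner \cite{SSM} observed the corresponding exponent for the symmetrized matrix $X_n+X_n^T$, and proposed that its largest eigenvalue has a Fr\'echet limit. More recently, \"Onder, Saberi and Moessner \cite{OSM} studied this ensemble in a Gaussian approximation. They point out that higher cumulants are not negligible at criticality. For thresholded Gaussian fields, Saberi and Moessner \cite{SM} obtained the tail exponent of the LSD by a scaling argument in the self-consistent equation. We are not aware of earlier rigorous results on the large eigenvalues of the critical Ising matrix.

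\subsection{Our model}

Throughout, $\beta=\frac12\log(1+\sqrt2)$ is the critical inverse temperature. For a finite set $Q\subset\Z^2$ and $\omega\in\{\pm1\}^{Q^c}$, let $\Prob^\omega_Q$ be the probability measure on configurations $\sigma$ that agree with $\omega$ outside $Q$, with weights proportional to $\exp(\beta\sum\sigma_x\sigma_{x'})$. The sum runs over the nearest neighbor edges that meet $Q$. As $Q\uparrow\Z^2$, these measures converge to the unique Gibbs measure.

\begin{definition}
Let $X_n(i,j)=\sigma_{(i,j)}$ for $1\le i\le p$ and $1\le j\le n$. We call $X_n$ the \emph{planar ensemble} if $\sigma$ follows the Gibbs measure on $\Z^2$. We call it the \emph{periodic ensemble} if $\sigma$ follows the critical Ising model on the torus $(\Z/p\Z)\times(\Z/n\Z)$.
\end{definition}

Unless stated otherwise, we mean the planar model. We write $G(x):=\E\sigma_0\sigma_x$ and use the following known results.

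\begin{lemma}\label{lem:known}
\leavevmode
\begin{itemize}
\item[i)] \cite{MW,CHI} $G(x)\sim A|x|^{-1/4}$ as $|x|\to\infty$, where $A=2^{5/24}e^{3\zeta'(-1)}$.
\item[ii)] \cite{DHN,CHI} $\E^+_{[-r,r]^2}\,\sigma_0\le C(1+r)^{-1/8}$ for all $r\ge0$.
\item[iii)] \cite{DHN} Let $D$ be a rectangle with sides at most $8r$, and let $D'$ be its $r$-neighborhood in the maximum norm. In the wired critical FK-Ising model on $D'\setminus D$, with probability at least $c>0$ no open path joins the inner and the outer boundary.
\item[iv)] \cite{CGN1} As $a\downarrow0$, the variables $a^{15/8}\sum_x\sigma_xh(ax)$, $h\in C_c^\infty(\R^2)$, converge jointly in law to variables $\Phi(h)$. The limit $\Phi$ is called the magnetization field.
\end{itemize}
\end{lemma}

By i), the variance of the sum in iv) is at most $Ca^2\sum_xh(ax)^2$ if $h$ is supported in a fixed bounded set. Hence $\Phi$ extends continuously to square integrable functions on that set, and iv) extends to spin sums over rectangles whose rescaled corners converge.

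We also use monotonicity in the boundary condition and the Griffiths inequalities \cite{FV}, as well as the Lebowitz inequality \cite{Leb}
\begin{equation}\label{lebowitz}
\cov(\sigma_{x_1}\sigma_{x_2},\sigma_{x_3}\sigma_{x_4})\le G(x_1-x_3)G(x_2-x_4)+G(x_1-x_4)G(x_2-x_3).
\end{equation}
Finally, the model is reflection positive; see \cite{FV,ADC}. Let $\vartheta$ be the reflection in an axis-parallel line at integer or half-integer position, or in a diagonal line through lattice points. If $U$ and $U'$ are local functions of the spins on opposite closed sides of the line, then
\begin{equation}\label{RP}
\E[U\,\vartheta U]\ge0\qquad\text{and}\qquad(\E[UU'])^2\le\E[U\,\vartheta U]\;\E[U'\,\vartheta U'].
\end{equation}

\subsubsection*{Objective and structure of this paper}
We determine the asymptotics of $\lambda_k(V_n)$ in the planar ensemble for all $k=o(p)$. Section~\ref{sec:main} states a law of large numbers for $k\to\infty$ and a limit theorem for fixed $k$. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

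\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$. For a matrix or compact operator $B$, let $s_1(B)\ge s_2(B)\ge\cdots$ be its singular values and $\|B\|=s_1(B)$. The Schatten class $\Scal_q$ has norm $\|B\|_q=(\sum_ks_k(B)^q)^{1/q}$. We set $\Ncal(B,s):=\#\{k:s_k(B)>s\}$. The constants $c,C>0$ may change from line to line and may depend on the sequence $(n_p)$.

\section{Main results}\label{sec:main}

For a symmetric kernel $S\ge0$ on $(0,\infty)^2$ write $Sv(s)=\int_0^\infty S(s,t)v(t)\,dt$. Consider the \MP system
\begin{equation}\label{MPE}
u=\frac1{1+Sv},\qquad v=\frac1{1+y\,Su},\qquad u,v:(0,\infty)\to[0,1].
\end{equation}
The kernel that governs our problem is the homogeneous function
\[
K(s,t):=\frac{2\,\Gamma(7/8)}{\sqrt\pi\,\Gamma(3/8)}\,(s^2+t^2)^{-7/8},\qquad\text{for which}\quad\int_0^\infty K(s,t)\,dt=s^{-3/4}.
\]
By Lemma~\ref{lem:equation} below, \eqref{MPE} with $S=K$ has a unique solution $(u_y,v_y)$, which can be computed by monotone iteration. We define
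\begin{align*}
\Theta(y)&:=\frac{3\sqrt3}{8\pi}\int_0^\infty\!\!\int_0^\infty K(s,t)\big(1-u_y(s)v_y(t)\big)\,ds\,dt,\\
\rho&:=\frac{2^{3/4}\,\Gamma(3/8)}{\pi^{1/4}\,\Gamma(1/8)}\,A\approx0.28 .
\end{align*}

\begin{theorem}\label{thm:zipf}
Assume \eqref{growth}. Let $X_n$ be the planar ensemble, or let $y>0$ and let $X_n$ be the periodic ensemble.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$,
\[
\lim_{L\to\infty}\limsup_{p\to\infty}\ \Prob\left(\max_{L\le k\le p/L}\left|\frac{\lambda_k(V_n)}{\rho\,(\Theta(y)\,p/k)^{3/4}}-1\right|>\varepsilon\right)=0 .
\]
\item[(ii)] The ESD of $V_n$ converges weakly in probability to a deterministic law $\mu_y$, which is the same for both ensembles, and
\[
\mu_y\big((x,\infty)\big)\sim\Theta(y)\,(\rho/x)^{4/3},\qquad x\to\infty .
\]
\item[(iii)] The function $\Theta$ is finite and strictly increasing. It satisfies $\Theta(0)=1$ and $\Theta(y)=y^{1/3}\Theta(1/y)$ for $y>0$.
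\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) is the prediction of \cite{IOMO} in integrated form. We do not prove pointwise asymptotics of a density. For the planar ensemble with $y>0$, the mere existence of $\mu_y$ can also be deduced from the works in Example~\ref{ex:stationary}. The main statement is (i), in which $k$ may grow arbitrarily slowly.
\end{remark}

For fixed $k$ and $y>0$, the limit is random and involves the non-Gaussian field $\Phi$. Let $T_p$ be the integral operator on $L^2[0,1]$ with kernel $p^{1/8}X_n(\lceil ps\rceil,\lceil nt\rceil)$. Then
\[
s_k(T_p)^2=p^{-3/4}\lambda_k(V_n).
\]

\begin{theorem}\label{thm:edge}
Assume \eqref{growth} and let $X_n$ be the planar ensemble.
\begin{itemize}
\item[(i)] Let $y>0$. There is a random operator $T\in\Scal_4$ such that, for all $g,h\in L^2[0,1]$,
\[
\langle g,Th\rangle=y\,\Phi\big((s,t)\mapsto g(s)h(yt)\big)\qquad\text{a.s.},
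\]
and $T_p\to T$ in law in $\Scal_4$. In particular, $(p^{-3/4}\lambda_k(V_n))_k$ converges in law in $\ell^2$ to $(\Lambda_k)_k$, where $\Lambda_k:=s_k(T)^2$. Almost surely,
\[
\lim_{k\to\infty}k^{3/4}\Lambda_k=\rho\,\Theta(y)^{3/4},
\]
so that $T\in\Scal_q$ if and only if $q>8/3$.
\item[(ii)] Let $y>0$. For all $t\ge1$,
\[
e^{-Ct^8}\le\Prob(\Lambda_1>t)\le Ce^{-ct^8}.
\]
The upper bound also holds for $p^{-3/4}\lambda_1(V_n)$, uniformly in $p$, in both the planar and the periodic ensemble.
\item[(iii)] Let $y=0$. Then $(p^{-3/4}\lambda_k(V_n))_k$ converges in probability in $\ell^2$ to the sequence of eigenvalues of the operator on $L^2[0,1]$ with kernel $A|s-t|^{-1/4}$.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{SSM} it is proposed that, in the periodic ensemble with $n=p$, the largest eigenvalue of $p^{-7/8}(X_n+X_n^T)/2$ has a Fr\'echet limit of index $8/3$. The modulus of this eigenvalue is at most $(p^{-3/4}\lambda_1(V_n))^{1/2}$. By (ii), every subsequential limit has tail at most $Ce^{-ct^{16}}$. It is therefore not a Fr\'echet law of any index.
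\end{remark}

\begin{corollary}\label{cor}
Assume \eqref{growth}, let $X_n$ be the planar ensemble and put $\Sigma_p:=\E V_n$. If $k=k_p\to\infty$ and $k/p\to0$, then, in probability,
\[
\frac{\lambda_k(V_n)}{\lambda_k(\Sigma_p)}\to\Theta(y)^{3/4}
\qquad\text{and}\qquad
\frac{-\sum_{j\le k}\frac{\lambda_j(V_n)}p\log\frac{\lambda_j(V_n)}p}{(k/p)^{1/4}\log(pk^3)}\to\rho\,\Theta(y)^{3/4}.
\]
\end{corollary}

Thus replacing $V_n$ by its expectation gives the correct exponent, but for every $y>0$ it gives the wrong amplitude. All principal variances with $1\ll k\ll p$ are overestimated by the same factor. The numerator in the second limit is the truncated snapshot entropy. Its growth is the one predicted in \cite{IOMO}, and not the logarithmic growth suggested in \cite{Mat}.

The proof of Theorem~\ref{thm:zipf} rests on the idea that $\lambda_k(V_n)$ is produced by the length scale $p/k$. Much larger scales can be decoupled by monotonicity. The difficulty lies in removing much smaller scales, because they carry almost all of the Hilbert--Schmidt norm of $X_n$. We therefore measure them in $\Scal_4$. The fourth power of this norm is a sum over the corners of rectangles. One corner of a rectangle can be separated from the other three by a diagonal line, and \eqref{RP} then provides the necessary cancellation.

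\section{Proof of Theorem \ref{thm:zipf}}\label{sec:proof1}

We begin with a lemma on the system \eqref{MPE} and two lemmas on the spins. Functions are identified if they agree almost everywhere.

\begin{lemma}\label{lem:equation}
Let $y\ge0$, and let $S\ge0$ be a symmetric kernel such that $r:=S1$ satisfies $\int r\min(1,r)<\infty$.
\begin{itemize}
\item[i)] The system \eqref{MPE} has a unique solution $(u,v)$.
\item[ii)] Let $y_j\to y$, and let $S_j\ge0$ satisfy $\int|S_j-S|(s,t)\,dt\to0$ for a.e.\ $s$. Suppose that the $[0,1]$-valued functions $u_j,v_j$ satisfy \eqref{MPE} for $(S_j,y_j)$ up to additive errors that tend to zero a.e. Then $u_j\to u$ and $v_j\to v$ a.e.
\end{itemize}
\end{lemma}

\begin{proof}
The map $\mathcal G(u):=1/\big(1+S[1/(1+ySu)]\big)$ is increasing. Its iterates started from $0$ and from $1$ converge monotonically to fixed points $u_-\le u_+$. For $[0,1]$-valued $w$, the inequality $w\le\mathcal G(w)$ implies $w\le u_+$, and $w\ge\mathcal G(w)$ implies $w\ge u_-$.

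Put $v_\pm=1/(1+ySu_\pm)$, so that $v_+\le v_-$. Every solution satisfies
\begin{equation}\label{apriori}
1-u=u\,Sv\le\min(1,r),\qquad1-v=y\,v\,Su\le\min(1,yr).
\end{equation}
Hence $S(s,t)\big(u_-(s)v_-(t)-u_+(s)v_+(t)\big)$ is integrable. Integrating it in the two possible orders and using \eqref{apriori}, we get
\[
0\le y\int(u_+-u_-)=\int(v_+-v_-)\le0 .
\]
So $v_+=v_-$ and therefore $u_+=u_-$. This proves i).

For ii), let $\overline u=\limsup u_j$ and $\underline v=\liminf v_j$. Since $r<\infty$ a.e., Fatou's lemma gives $\overline u\le1/(1+S\underline v)$ and $\underline v\ge1/(1+yS\overline u)$. Thus $\overline u\le\mathcal G(\overline u)$, and so $\overline u\le u$. In the same way $\liminf u_j\ge u$. The convergence of $v_j$ follows from the second equation.
\end{proof}

The lemma applies to $K$. It also applies to integrable symmetric kernels on $(0,1)^2$, which we extend by zero.

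\begin{proof}[Proof of Theorem \ref{thm:zipf} (iii)]
Finiteness follows from \eqref{apriori} and $1-uv\le(1-u)+(1-v)$. By \eqref{apriori},
\[
\frac{8\pi}{3\sqrt3}\,\Theta(y)=\int_0^\infty\big(s^{-3/4}-1+u_y(s)\big)\,ds .
\]
For $y=0$ we have $u_0=1/(1+s^{-3/4})$, and the substitution $x=s^{-3/4}$ turns the integral into
\begin{equation}\label{beta}
\frac43\int_0^\infty\frac{x^{-1/3}}{1+x}\,dx=\frac{8\pi}{3\sqrt3}.
\end{equation}
The map $\mathcal G$ increases with $y$, so $u_y\le u_{y'}$ for $y<y'$. The second equation in \eqref{MPE} then gives $v_{y'}<v_y$, and the first gives $u_y<u_{y'}$. Finally, by homogeneity, the pair $(v_y(y^{4/3}\,\cdot),u_y(y^{4/3}\,\cdot))$ solves the system with parameter $1/y$. A change of variables yields $\Theta(1/y)=y^{-1/3}\Theta(y)$.
\end{proof}

The next bound is well known; compare \cite{CGN1,FM}.

\begin{lemma}\label{lem:moments}
Let $x_1,\dots,x_m\in\Z^2$, $m\ge2$, and $d_i:=\min_{j\ne i}|x_i-x_j|_\infty$. Then
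\[
0\le\E\,\sigma_{x_1}\cdots\sigma_{x_m}\le C^m\prod_{i=1}^m(1+d_i)^{-1/8}.
\]
\end{lemma}

\begin{proof}
The lower bound is the first Griffiths inequality. If $d_i\ge2$, let $Q_i$ be the box of radius $\lfloor d_i/2\rfloor-1$ around $x_i$. These boxes are disjoint and not adjacent, and $Q_i$ contains no other $x_j$. Given the spins outside, they are independent. Now use $|\E^\omega_{Q_i}\sigma_{x_i}|\le\E^+_{Q_i}\sigma_{x_i}$ and Lemma~\ref{lem:known}~ii).
\end{proof}

The following form of spatial mixing is needed only for the periodic ensemble.

\begin{lemma}\label{lem:torus}
Let $\min(p,n)\ge8$, and let $D$ be a rectangle with sides at most $\min(p,n)/2$. The law of $\sigma|_D$ on the torus is at most $C$ times its law in the plane.
\end{lemma}

\begin{proof}
Take $D'$ as in Lemma~\ref{lem:known}~iii) with $r=\lfloor\min(p,n)/8\rfloor$. Both laws are mixtures of the laws of $\sigma|_D$ under $\Prob^\omega_{D'}$. Let $\mathcal Z(\omega,\eta)$ be the partition function of $D'\setminus D$ with outer boundary condition $\omega$ and inner boundary condition $\eta$. On $D$, the density of $\Prob^\omega_{D'}$ with respect to $\Prob^-_{D'}$ is proportional to $R_\omega(\eta):=\mathcal Z(\omega,\eta)/\mathcal Z(-,\eta)$.

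Both $R_\omega$ and $R_+/R_\omega$ are expectations of increasing functions under inner boundary condition $\eta$. So they increase with $\eta$, and
\[
\frac{\max R_\omega}{\min R_\omega}=\frac{R_\omega(+)}{R_\omega(-)}\le\frac{R_+(+)}{R_+(-)}=\left(\frac{\mathcal Z(+,+)}{\mathcal Z(+,-)}\right)^2 .
\]
By the FK representation, $\mathcal Z(+,-)/\mathcal Z(+,+)$ is the probability in Lemma~\ref{lem:known}~iii). Hence all these densities lie in $[c^2,c^{-2}]$.
\end{proof}

\subsection{Removing the small scales}

We need a bound on a second difference of $G$. Deriving regularity of $G$ from a spectral representation is a known technique; see \cite{ADC}.

\begin{lemma}\label{lem:second}
For $s\in\N$ we have $D(s):=G(s,s)+G(s+1,s+1)-2G(s+1,s)\le Cs^{-9/4}$.
\end{lemma}

\begin{proof}
Let $(g(k))_{k\ge0}$ be one of the sequences $G(k,0)\pm G(k,m)$, where $m\in\Z$, or the sequence $G(k,k)$. The matrices $(g(k+l))_{k,l\ge0}$ and $(g(k+l+1))_{k,l\ge0}$ are positive semidefinite by \eqref{RP}. In the first case, use linear combinations of $\sigma_{(k,0)}\pm\sigma_{(k,m)}$ and the lines $x_1=0$ and $x_1=-1/2$. In the second case, use linear combinations of $\sigma_{(k,k)}$ and the lines $x_1+x_2=0$ and $x_1+x_2=-1$.

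So $g$ is a bounded Stieltjes moment sequence, that is, $g(k)=\int_{[0,1]}\lambda^k\,\alpha(d\lambda)$ for a positive measure $\alpha$. For $k\ge1$ we obtain
\[
0\le g(k+1)-2g(k)+g(k-1)=\int\lambda^{k-1}(1-\lambda)^2\,\alpha(d\lambda)\le Ck^{-2}g(\lfloor k/2\rfloor)\le Ck^{-9/4}.
\]
It follows that
\begin{align*}
a_m&:=G(s+1,m)-2G(s,m)+G(s-1,m),\\
a_*&:=G(s+1,s+1)-2G(s,s)+G(s-1,s-1)
\end{align*}
are $O(s^{-9/4})$, uniformly in $m$. Since $G(k,m)=G(m,k)$, we have $2D(s)=a_{s+1}-a_{s-1}-2a_s+a_*$.
\end{proof}

The following estimate is the key to both theorems.

\begin{proposition}\label{prop:UV}
Let $X$ be the planar ensemble of arbitrary size $p\times n$. Partition $[p]$ into intervals with lengths in $[b,2b]$, where $b\in\N$. Let $\Pi$ be the orthogonal projection that averages over these intervals. Then, with a universal constant $C$,
\[
\E\|X-\Pi X\|_4^4\le C\,pn(p+n)\,b^{1/2}.
\]
\end{proposition}

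\begin{proof}
Put $Y=X-\Pi X$ and let $I(i)$ be the interval containing $i$. Then $Y_{ij}$ is the average of $\sigma_{(i,j)}-\sigma_{(a,j)}$ over $a\in I(i)$, and
\[
\E\|Y\|_4^4=\sum_{i,i',j,j'}\E[Y_{ij}Y_{ij'}Y_{i'j}Y_{i'j'}].
\]
Let $d=\min(|i-i'|,|j-j'|)$. At most $2pn(p+n)$ quadruples have a given value of $d$. It therefore suffices to show
\begin{equation}\label{fourpoint}
\big|\E[Y_{ij}Y_{ij'}Y_{i'j}Y_{i'j'}]\big|\le
\begin{cases}C(1+d)^{-1/2},&d<30b,\\ C\,b\,d^{-3/2},&d\ge30b.\end{cases}
\end{equation}

Let $d<30b$. Expanding the product gives $16$ averages of four-point functions at $(a_1,j)$, $(a_2,j')$, $(a_3,j)$, $(a_4,j')$. In each of them, $a_1$ and $a_2$ are either equal to $i$ or uniform on $I(i)$, and $a_3$ and $a_4$ are either equal to $i'$ or uniform on $I(i')$, independently. By Lemma~\ref{lem:moments}, such a four-point function is at most
\[
C\big[(1+|j-j'|)^{-1/2}+(1+|a_1-a_3|)^{-1/2}+(1+|a_2-a_4|)^{-1/2}\big].
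\]
A term that contains a uniform index has average at most $Cb^{-1/2}\le C(1+d)^{-1/2}$. Any other term is at most $(1+d)^{-1/2}$. This proves the first bound.

Let $d\ge30b$. By lattice symmetry we may assume $i'<i$ and $j'<j$. Define the height of $x\in\Z^2$ as $x_1+x_2-i-j+\lfloor d/2\rfloor$, and let $\vartheta$ be the reflection in the line of height zero. The points of $I(i)\times\{j\}$ have height at least $d/3$.

The product $Y_{ij'}Y_{i'j}Y_{i'j'}$ is a linear combination of products $U'$ of three spins, and the absolute values of the coefficients sum to at most $8$. The three sites of $U'$ have height at most $-d/3$ and mutual distances at least $d/3$. So the six sites of $U'\vartheta U'$ have mutual distances at least $d/3$, and Lemma~\ref{lem:moments} gives
\[
\E[U'\,\vartheta U']\le Cd^{-3/4}.
\]
If $x$ has height $s\ge d/3$, then $x-\vartheta x=(s,s)$. For $U=\sigma_{x+(1,0)}-\sigma_x$, Lemma~\ref{lem:second} yields
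\[
\E[U\,\vartheta U]=D(s)\le Cd^{-9/4}.
\]
Hence $|\E[UU']|\le Cd^{-3/2}$ by \eqref{RP}. Up to sign, each difference $\sigma_{(i,j)}-\sigma_{(a,j)}$ with $a\in I(i)$ is a sum of at most $2b$ such increments $U$. This proves the second bound in \eqref{fourpoint}.
\end{proof}

The same estimate holds for averages over columns. If $\Pi'$ averages over intervals of $[n]$ with lengths in $[b',2b']$, then $X-\Pi X\Pi'=(X-\Pi X)+\Pi(X-X\Pi')$ gives
\begin{equation}\label{UV2}
\E\|X-\Pi X\Pi'\|_4^4\le C\,pn(p+n)(b+b')^{1/2}.
\end{equation}

We now turn this into a statement about counting functions. For matrices $B,B'$, possibly of different sizes, and $\varepsilon>0$, define
\[
\Delta_\varepsilon(B,B'):=\sup_{s>0}\max\big\{\Ncal(B,s+\varepsilon)-\Ncal(B',s),\ \Ncal(B',s+\varepsilon)-\Ncal(B,s)\big\}\ge0 .
\]
Then $\Delta_{\varepsilon+\varepsilon'}(B,B'')\le\Delta_\varepsilon(B,B')+\Delta_{\varepsilon'}(B',B'')$. For matrices of equal size, Ky Fan's inequality $s_{i+j-1}(B)\le s_i(B')+s_j(B-B')$ shows that
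\begin{equation}\label{kyfan}
\Delta_\varepsilon(B,B')\le\Ncal(B-B',\varepsilon)\le\varepsilon^{-q}\|B-B'\|_q^q .
\end{equation}
It also shows that $|\Ncal(B,s)-\Ncal(B',s)|\le\operatorname{rank}(B-B')$.

For $b\in\N$ with $4b\le\min(p,n)$, put $P=\lfloor p/b\rfloor$ and $N=\lfloor n/b\rfloor$. The \emph{block spin matrix} is
\[
Z^b(i,j):=b^{-15/8}\sum_{x\in[b]^2}\sigma_{b(i-1,j-1)+x},\qquad i\in[P],\ j\in[N].
\]
By Lemma~\ref{lem:moments}, a four-point function is at most $C\sum_{l<m}(1+|x_l-x_m|)^{-1/2}$. Hence
\begin{equation}\label{fourth}
\E\,Z^b(i,j)^4\le C .
\end{equation}
By Lemma~\ref{lem:torus}, this also holds in the periodic ensemble.

\begin{corollary}\label{cor:UV}
Under the assumptions of Theorem~\ref{thm:zipf}, for $4b\le\min(p,n)$ and $\varepsilon>0$,
\[
\E\,\Delta_\varepsilon(X_n,b^{7/8}Z^b)\le2+C\,pn^2\,b^{1/2}\varepsilon^{-4}.
\]
\end{corollary}

\begin{proof}
The case $b=1$ is trivial, so let $b\ge2$. Let $X^-$ and $X^+$ be the windows of $\sigma$ of sizes $bP\times bN$ and $b(P+1)\times b(N+1)$. On the torus we extend $\sigma$ periodically. Singular values decrease on passing to a submatrix, so
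\[
\Ncal(X^-,s)\le\Ncal(X_n,s)\le\Ncal(X^+,s).
\]
Let $\bar X^\pm$ arise from $X^\pm$ by averaging over $b\times b$ blocks. The nonzero singular values of $\bar X^-$ are those of $b^{7/8}Z^b$. Those of $\bar X^+$ belong to the same matrix with one more row and column, which changes $\Ncal$ by at most $2$. By \eqref{kyfan}, it remains to check that $\E\|X^\pm-\bar X^\pm\|_4^4\le Cpn^2b^{1/2}$.

In the plane this is \eqref{UV2}, because $p\le Cn$. On the torus we also have $n\le Cp$. So $X^\pm$ splits into a bounded number of rectangles that are unions of blocks and have sides at most $\min(p,n)/2$. Apply Lemma~\ref{lem:torus} and \eqref{UV2} to each of them, and use the triangle inequality.
\end{proof}

\subsection{The spectrum of the block spin matrix}

Let $M\in\N$ and $P,N\ge4M$. Consider an infinite array made of independent $M\times M$ cells, each distributed as an $M\times M$ window of planar block spins of side $b$. Let $\tilde Z^b$ be its upper left $P\times N$ corner.

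\begin{lemma}\label{lem:decouple}
In both ensembles there is a coupling with $\E\|Z^b-\tilde Z^b\|_2^2\le C\,PN\,M^{-1/12}$.
\end{lemma}

\begin{proof}
Cut $[bP]\times[bN]$ into rectangles $Q$ along the grid of mesh $bM$. Let $\tilde\sigma$ have independent restrictions to these rectangles, each with the planar law. Its block spin matrix is $\tilde Z^b$. Let $\sigma^+$ have independent restrictions with laws $\Prob^+_Q$, and let $Z^+$ be its block spin matrix.

Given the spins in any set of other rectangles, $\sigma|_Q$ and $\tilde\sigma|_Q$ follow mixtures of the measures $\Prob^\omega_Q$. Revealing the rectangles one at a time, we can therefore couple the three fields so that $\sigma\le\sigma^+$ and $\tilde\sigma\le\sigma^+$. Since $\sigma$ and $\tilde\sigma$ are centered,
\[
\E|Z^b(i,j)-\tilde Z^b(i,j)|\le2\,\E Z^+(i,j).
\]
For each $d\le bM$, the proportion of sites at distance $d$ from the complement of their rectangle is at most $C/(bM)$. By Lemma~\ref{lem:known}~ii),
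\[
\frac1{PN}\sum_{i,j}\E|Z^b(i,j)-\tilde Z^b(i,j)|\le\frac{Cb^{1/8}}{bM}\sum_{d=1}^{bM}d^{-1/8}\le CM^{-1/8}.
\]
Now apply $\E\xi^2\le(\E|\xi|)^{2/3}(\E\xi^4)^{1/3}$ to a uniformly chosen entry $\xi$ of $Z^b-\tilde Z^b$, and use \eqref{fourth}.
\end{proof}

We say that a stationary covariance $\gamma$ on $\Z^2$ has \emph{profile} $F$ if $F\ge0$ is symmetric and integrable on $(0,1)^2$ and
\[
\gamma(m)=\int_0^1\!\!\int_0^1F(s,t)\cos(\pi m_1s)\cos(\pi m_2t)\,ds\,dt .
\]
Thus $f(\theta)=F(|\theta_1|/\pi,|\theta_2|/\pi)$ is the spectral density with respect to $(2\pi)^{-2}d\theta$.

Let $\gamma_b$ be the covariance of the planar block spins. By the infrared bound \cite{FSS}, the spectral measure of $\gamma_1=G$ is absolutely continuous away from the origin. It has no atom at the origin, since $G$ tends to zero. By the lattice symmetries, $\gamma_1$ thus has a profile $F_1$.

As $b\to\infty$, Lemma~\ref{lem:known}~i) and dominated convergence give
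\[
\gamma_b(m)\to\gamma_\infty(m):=A\int_{[0,1]^2}\int_{[0,1]^2}|m+w-w'|^{-1/4}\,dw\,dw'.
\]
The Fourier transform of $A|x|^{-1/4}$ on $\R^2$ is $A'|\theta|^{-7/4}$, where $A'=2^{7/4}\pi A\,\Gamma(7/8)/\Gamma(1/8)$. Hence $\gamma_\infty$ has spectral density
\[
A'\sum_{m\in\Z^2}|\theta+2\pi m|^{-7/4}\prod_{l=1,2}\frac{\sin^2(\theta_l/2)}{(\theta_l/2+\pi m_l)^2}.
\]
The terms with $m\ne0$ have a bounded sum on $[-\pi,\pi]^2$. By the definitions of $K$ and $\rho$, the profile $F_\infty$ of $\gamma_\infty$ therefore satisfies
\begin{equation}\label{Finfty}
F_\infty\le CK\qquad\text{and}\qquad F_\infty(s,t)\sim\rho\,K(s,t)\quad\text{as }(s,t)\to0 .
\end{equation}

For a $P\times N$ matrix $B$ and $\tau>0$, set
\[
\Psi_\tau(B):=\frac1P\tr\Big(I+\frac{BB^T}{\tau N}\Big)^{-1}.
\]
The function $s\mapsto1/(1+s^2)$ is $1$-Lipschitz. So the Hoffman--Wielandt inequality for singular values gives
\begin{equation}\label{lip}
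|\Psi_\tau(B)-\Psi_\tau(B')|\le(\tau PN)^{-1/2}\|B-B'\|_2 .
\end{equation}

For $y>0$ and summable covariances, the next lemma is contained in \cite{BKV,HLN}. We give the short argument in order to cover integrable profiles and $y=0$.

\begin{lemma}\label{lem:gauss}
Let $W$ be a $P\times N$ window of a centered stationary Gaussian field with profile $F$. Let $P,N\to\infty$ with $P/N\to y\in[0,\infty)$. Then the expected ESD of $WW^T/N$ converges weakly to a probability measure $\mu_{F,y}$. For $\tau>0$,
\begin{equation}\label{muF}
\int\frac\tau{\tau+x}\,\mu_{F,y}(dx)=\int_0^1u(s)\,ds,
\end{equation}
where $(u,v)$ solves \eqref{MPE} with $S=F/\tau$.
\end{lemma}

\begin{proof}
The expected ESDs have a fixed first moment, so they are tight. The integrals on the left of \eqref{muF} determine a measure on $[0,\infty)$. It thus suffices to show that $\E\Psi_\tau(W)\to\int_0^1u$.

Write the field as the convolution of white noise with the Fourier coefficients of $\sqrt f$. The Fej\'er means of $\sqrt f$ converge in $L^2$, and their squares converge to $f$ in $L^1$. By \eqref{lip} and Lemma~\ref{lem:equation}~ii), applied along a subsequence, we may assume that $\sqrt f$ is a trigonometric polynomial. We may then make the noise periodic with periods $P$ and $N$, since this changes only $O(P+N)$ entries.

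As $f$ is even in each variable, the covariance is now diagonal in the product of the real Fourier bases of $\R^P$ and $\R^N$. Order these bases by increasing frequency. In them, $W/\sqrt{\tau N}$ becomes a matrix $Y$ with independent centered Gaussian entries of variance $S_{ij}/N$, where $S_{ij}=S(i/P,j/N)+o(1)$ uniformly.

Put $R=(I+YY^T)^{-1}$ and $R'=(I+Y^TY)^{-1}$. Let $Y_i$ be the $i$-th row of $Y$, and let $R'^{(i)}$ be $R'$ computed without this row. By Schur's formula,
\[
R_{ii}=\big(1+Y_iR'^{(i)}Y_i^T\big)^{-1}.
\]
Given the other rows, the quadratic form has variance $O(1/N)$ and mean $N^{-1}\sum_jS_{ij}R'^{(i)}_{jj}$. Deleting or replacing a row changes $R'$ by a matrix of rank at most $2$ and norm at most $1$. So this mean is within $O(1/N)$ of $N^{-1}\sum_jS_{ij}R'_{jj}$. The latter has variance $O(P/N^2)$ by the Efron--Stein inequality. The same argument applies to columns. Hence, uniformly in $i$ and $j$,
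\[
\E R_{ii}=\frac1{1+N^{-1}\sum_jS_{ij}\,\E R'_{jj}}+o(1),\qquad
\E R'_{jj}=\frac1{1+N^{-1}\sum_iS_{ij}\,\E R_{ii}}+o(1).
\]
Regard these expectations as step functions on $(0,1]$, extend them by $1$, and apply Lemma~\ref{lem:equation}~ii).
\end{proof}

The next step combines blocking with Lindeberg's method, as in \cite{BMP}. The point is that the bounds are uniform in $b$.

\begin{proposition}\label{prop:block}
Let $P,N\to\infty$ with $P/N\to y\in[0,\infty)$. If $b\to\infty$, at any rate, then the expected ESD of $Z^b(Z^b)^T/N$ converges weakly to $\mu_*:=\mu_{F_\infty,y}$. If $b=1$, then the ESD converges weakly in probability to $\mu_y:=\mu_{F_1,y}$. This holds in both ensembles.
\end{proposition}

\begin{proof}
Fix $\tau$ and $M$. By Lemma~\ref{lem:decouple} and \eqref{lip},
\begin{equation}\label{psi1}
\E|\Psi_\tau(Z^b)-\Psi_\tau(\tilde Z^b)|\le C_\tau M^{-1/24}.
\end{equation}
For $b\in\N\cup\{\infty\}$, let $W^b$ be a centered Gaussian $P\times N$ matrix with covariance $\gamma_b$. Let $\tilde W^b$ be its version with independent $M\times M$ cells.

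Let $H$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $B/\sqrt{\tau N}$ and $B^T/\sqrt{\tau N}$. Then $2P\Psi_\tau(B)+N-P=\operatorname{Im}\tr(H-\mathrm i)^{-1}$. Differentiating the resolvent shows that all third partial derivatives of $\Psi_\tau$ are bounded by $C_\tau P^{-1}N^{-3/2}$. Replace the cells of $\tilde Z^b$ by those of $\tilde W^b$ one at a time. The first two moments agree, so Taylor's formula and \eqref{fourth} give
\begin{equation}\label{psi2}
|\E\Psi_\tau(\tilde Z^b)-\E\Psi_\tau(\tilde W^b)|\le C_{\tau,M}N^{-1/2}.
\end{equation}

A Gaussian vector with the covariance of the coupled planar pair $(Z^b,\tilde Z^b)$ is a coupling of $W^b$ and $\tilde W^b$ with the same mean square distance. Therefore
\begin{equation}\label{psi3}
|\E\Psi_\tau(\tilde W^b)-\E\Psi_\tau(W^b)|\le C_\tau M^{-1/24}.
\end{equation}
Letting $b\to\infty$ for fixed $P$ and $N$ shows that \eqref{psi3} also holds for $b=\infty$. Moreover, the covariance matrix of a single cell converges as $b\to\infty$. Coupling cell by cell and using \eqref{lip}, we get $\E\Psi_\tau(\tilde W^b)-\E\Psi_\tau(\tilde W^\infty)\to0$, uniformly in $P$ and $N$.

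Combine these estimates with Lemma~\ref{lem:gauss}, and then let $M\to\infty$. This proves both statements for the expected ESD. Finally, resampling one row of cells changes $\tilde Z^b$ by a matrix of rank at most $M$, and hence changes $\Psi_\tau$ by at most $M/P$. So $\var\Psi_\tau(\tilde Z^b)\le2M/P$ by the Efron--Stein inequality. Together with \eqref{psi1}, this gives convergence in probability.
\end{proof}

\subsection{The mean of the counting function}

We write
\[
\nu_p(x):=\#\{j:\lambda_j(V_n)>x\}=\Ncal(X_n,\sqrt{nx}),\qquad\kappa:=\rho^{4/3}\Theta(y).
\]

\begin{proposition}\label{prop:mean}
Assume \eqref{growth} and consider the planar ensemble. For every $\varepsilon>0$ there is $L$ such that
\[
\left|\frac{\E\nu_p(x)}{p\,x^{-4/3}}-\kappa\right|\le\varepsilon\qquad\text{whenever }L\le x^{4/3}\le p/L .
\]
\end{proposition}

\begin{proof}
Take any sequence of pairs $(p,x)$ along which $x\to\infty$ and $k:=px^{-4/3}\to\infty$. We have to show that $\E\nu_p(x)/k\to\kappa$. Put $h(\tau):=\tau^{4/3}\mu_*((\tau,\infty))$.

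\emph{Step 1: existence of the limit.} Fix $\tau>0$ and $\delta\in(0,1/2)$. Let $s=\sqrt{nx}$ and $b=\lfloor(x/\tau)^{4/3}\rfloor$. Then $b,P,N\to\infty$, and
\[
P/N\to y,\qquad P/k\to\tau^{4/3},\qquad b^{-7/4}s^2/N\to\tau .
\]
With $\Delta=\Delta_{\delta s}(X_n,b^{7/8}Z^b)$ we have
\[
\Ncal(b^{7/8}Z^b,(1+\delta)s)-\Delta\le\nu_p(x)\le\Ncal(b^{7/8}Z^b,(1-\delta)s)+\Delta .
\]
Corollary~\ref{cor:UV} gives $\E\Delta\le2+C\delta^{-4}\tau^{-2/3}k$. By Proposition~\ref{prop:block} and the portmanteau theorem,
\begin{align*}
\limsup\E\nu_p(x)/k&\le(1-\delta)^{-4}h\big((1-\delta)^3\tau\big)+C\delta^{-4}\tau^{-2/3},\\
\liminf\E\nu_p(x)/k&\ge(1+\delta)^{-4}h\big((1+\delta)^3\tau\big)-C\delta^{-4}\tau^{-2/3}.
\end{align*}
The left sides do not depend on $\tau$ or $\delta$, and the first inequality shows that they are finite. Let $\tau\to\infty$ and then $\delta\to0$. We obtain
\[
\limsup_{\tau\to\infty}h(\tau)\le\liminf\frac{\E\nu_p(x)}k\le\limsup\frac{\E\nu_p(x)}k\le\liminf_{\tau\to\infty}h(\tau).
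\]
So $h(\tau)$ and $\E\nu_p(x)/k$ converge to the same finite number $\kappa'$. In particular, $h$ is bounded.

\emph{Step 2: identification.} Let $\varphi(x)=x^2/(1+x)$ and $J(\tau)=\int\varphi(x/\tau)\,\mu_*(dx)$. Dominated convergence, integration by parts and \eqref{beta} give
\begin{equation}\label{abel}
\tau^{4/3}J(\tau)=\int_0^\infty\varphi'(x)\,x^{-4/3}h(\tau x)\,dx\to\frac{8\pi}{3\sqrt3}\,\kappa',\qquad\tau\to\infty .
\end{equation}
Let $(u^\tau,v^\tau)$ solve \eqref{MPE} with $S=F_\infty/\tau$. By \eqref{muF} and \eqref{apriori},
\[
\int\frac{\tau x}{\tau+x}\,\mu_*(dx)=\iint F_\infty(s,t)\,u^\tau(s)v^\tau(t)\,ds\,dt .
\]
Letting $\tau\to\infty$ shows that $\int x\,\mu_*(dx)=\iint F_\infty$. Since $\varphi(x)=x-x/(1+x)$, it follows that
\[
J(\tau)=\frac1\tau\iint F_\infty(s,t)\big(1-u^\tau(s)v^\tau(t)\big)\,ds\,dt .
\]
We now rescale the equation, as in the scaling argument of \cite{SM}. Put $w=(\rho/\tau)^{4/3}$ and $K_\tau(s,t)=w\tau^{-1}F_\infty(ws,wt)$. By \eqref{Finfty}, $K_\tau\le CK$ and $K_\tau\to K$ pointwise. The pair $(u^\tau(w\,\cdot),v^\tau(w\,\cdot))$ solves \eqref{MPE} with $S=K_\tau$. By Lemma~\ref{lem:equation}~ii), it converges a.e.\ to $(u_y,v_y)$ along any sequence $\tau\to\infty$. Hence
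\[
\tau^{4/3}J(\tau)=\rho^{4/3}\iint K_\tau(s,t)\big(1-u^\tau(ws)v^\tau(wt)\big)\,ds\,dt\to\frac{8\pi}{3\sqrt3}\,\rho^{4/3}\Theta(y).
\]
Here \eqref{apriori} provides the integrable majorant $CK(s,t)\big(\min(1,s^{-3/4})+\min(1,t^{-3/4})\big)$. Comparison with \eqref{abel} gives $\kappa'=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zipf} (ii)]
The convergence is the case $b=1$ of Proposition~\ref{prop:block}. Let $p\to\infty$ in Proposition~\ref{prop:mean}. This gives $|x^{4/3}\mu_y((x,\infty))-\kappa|\le\varepsilon$ at every continuity point $x\ge L^{3/4}$ of $\mu_y$. By right continuity, the same holds for all $x\ge L^{3/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zipf} (i)}

Fix a small $\delta>0$ and let $L$ be large, depending on $\delta$. Suppose that $L\le x^{4/3}\le p/L$. Put
\[
k=px^{-4/3}\ge L,\qquad s=\sqrt{nx},\qquad b=\lceil x^{4/3}k^{-1/12}\rceil,\qquad M=\lceil k^{1/2}\rceil .
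\]
Then $k\le p/b\le k^{13/12}$. Since $p\le Cn$, we have $P,N\ge4M$.

If $b=1$, then $Z^b=X_n$. Otherwise $b\le2x^{4/3}k^{-1/12}$, and Corollary~\ref{cor:UV} gives
\[
\E\,\Delta_{\delta s}(X_n,b^{7/8}Z^b)\le2+C_\delta\,p\,b^{1/2}x^{-2}\le C_\delta\,k^{23/24}.
\]
Lemma~\ref{lem:decouple} and \eqref{kyfan} with $q=2$ give
\[
\E\,\Delta_{\delta s}(b^{7/8}Z^b,b^{7/8}\tilde Z^b)\le C_\delta\,p\,b^{-1/4}x^{-1}M^{-1/12}\le C_\delta\,k^{47/48}.
\]
So $\tilde\nu:=\Ncal(b^{7/8}\tilde Z^b,s)$ satisfies
\begin{equation}\label{sandwich}
\nu_p\big((1+2\delta)^2x\big)-\Delta\le\tilde\nu\le\nu_p\big((1-2\delta)^2x\big)+\Delta,
\end{equation}
where $\Delta\ge0$ and $\E\Delta\le C_\delta k^{47/48}$.

The law of $\tilde\nu$ is the same for both ensembles. Take expectations in \eqref{sandwich} for the planar ensemble. By Proposition~\ref{prop:mean}, we get $|\E\tilde\nu-\kappa k|\le C\delta k$, with $C$ independent of $\delta$. Resampling one row of cells changes $\tilde\nu$ by at most $M$, so $\var\tilde\nu\le2PM\le Ck^{19/12}$. By the inequalities of Markov and Chebyshev, in either ensemble the bounds
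\[
\nu_p\big((1+2\delta)^2x\big)\le(\kappa+C\delta)k\qquad\text{and}\qquad\nu_p\big((1-2\delta)^2x\big)\ge(\kappa-C\delta)k
\]
hold outside an event of probability at most $C_\delta k^{-1/48}$.

Apply this to all powers $x$ of $1+\delta$ in the permitted range. The corresponding values of $k$ form a geometric progression and are at least $L$. So the exceptional probabilities sum to at most $C_\delta L^{-1/48}$. Off the exceptional events, the monotonicity of $\nu_p$ gives
\[
\nu_p(x)=(\kappa+O(\delta))\,p\,x^{-4/3}\qquad\text{for all $x$ with }2L\le x^{4/3}\le p/(2L).
\]
Since $\lambda_j(V_n)>x$ if and only if $\nu_p(x)\ge j$, and since $\kappa>0$, it follows that
\[
\lambda_j(V_n)=(1+O(\delta))(\kappa p/j)^{3/4}\qquad\text{for all }CL\le j\le p/(CL).
\]
Choosing $\delta$ small and letting $L\to\infty$ completes the proof.\qed

\section{Proof of Theorem \ref{thm:edge} and Corollary \ref{cor}}\label{sec:proof2}

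\subsection{The case $y>0$: convergence}

Let $m$ be a power of $2$, and let $\Pi_m$ be the projection of $L^2[0,1]$ that averages over $m$ equal intervals. Define the finite rank operator $T^{(m)}$ by
\[
\langle g,T^{(m)}h\rangle=y\,\Phi\big((s,t)\mapsto(\Pi_mg)(s)\,(\Pi_mh)(yt)\big).
\]
Cut $[p]$ at the points $\lfloor lp/m\rfloor$ and $[n]$ at the points $\lfloor ln/m\rfloor$, $l\in[m]$. Let $T_p^{(m)}$ arise from $T_p$ by averaging the kernel over the resulting $m^2$ rectangles. Since $p$ and $n$ are comparable, \eqref{UV2} gives
\begin{equation}\label{tight}
\limsup_{p\to\infty}\E\|T_p-T_p^{(m)}\|_4^4\le Cm^{-1/2}.
\end{equation}

The integral of the kernel of $T_p$ over one of these rectangles is $(p/n)\,p^{-15/8}$ times the corresponding spin sum. By Lemma~\ref{lem:known}~iv) and the comment after it, $T_p^{(m)}\to T^{(m)}$ in law in $\Scal_4$, jointly for finitely many $m$. Fatou's lemma and \eqref{tight} show that
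\[
\E\|T^{(m)}-T^{(m')}\|_4^4\le Cm^{-1/2},\qquad m'\ge m .
\]
So $T^{(m)}$ converges in $L^4(\Prob;\Scal_4)$ to an operator $T$. It has the stated matrix elements, by the $L^2$-continuity of $\Phi$. The approximation \eqref{tight} now yields $T_p\to T$ in law. The map $B\mapsto(s_k(B))_k$ is continuous from $\Scal_4$ to $\ell^4$, so the squared singular values converge in law in $\ell^2$.

For $L<L'$, the portmanteau theorem bounds
\[
\Prob\Big(\max_{L\le k\le L'}\Big|\frac{k^{3/4}\Lambda_k}{\rho\,\Theta(y)^{3/4}}-1\Big|>\varepsilon\Big)
\]
by the upper limit in $p$ that appears in Theorem~\ref{thm:zipf}~(i). Letting $L'\to\infty$ and then $L\to\infty$ gives the almost sure limit. This proves (i).

\subsection{The case $y>0$: tails}

For the total magnetization, tails of the form $\exp(-ct^{16})$ were found in \cite{CGN2}. We need an upper bound of this kind for the operator norm. Let $X$ be the planar ensemble of size $q\times q$. We claim that
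\begin{equation}\label{highmoments}
\E\big(q^{-7/8}\|X\|_4\big)^{4m}\le(Cm^{1/4})^m,\qquad q,m\in\N .
\end{equation}

Let $R=(s,s',t,t')$ be uniform on $[0,1]^4$. We view $R$ as a rectangle with corners $(s,t)$, $(s,t')$, $(s',t)$, $(s',t')$. Then $q^{-7/2}\|X\|_4^4$ is the average over $R$ of the product of $q^{1/8}\sigma_{\lceil qz\rceil}$ over the four corners $z$.

Take independent copies $R_1,\dots,R_m$ of $R$. Let $\delta_{i,l}$ be the distance, in the maximum norm, from the $l$-th corner of $R_i$ to the other $4m-1$ corners. By Lemma~\ref{lem:moments}, H\"older's inequality and symmetry, the left side of \eqref{highmoments} is at most
\begin{equation}\label{corners}
C^m\,\E\prod_{i=1}^m\prod_{l=1}^4\delta_{i,l}^{-1/8}\le C^m\,\E\prod_{i=1}^m\delta_{i,1}^{-1/2}.
\end{equation}
Let $w_i$ be the length of the shorter side of $R_i$. Let $H(R,R')$ be the sum of $|z-z'|_\infty^{-1/2}$ over all corners $z$ of $R$ and $z'$ of $R'$ with $|z-z'|_\infty\le m^{-1/2}$. Then
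\[
\delta_{i,1}^{-1/2}\le\big(m^{1/4}+w_i^{-1/2}\big)+\sum_{j\ne i}H(R_i,R_j).
\]
The bracket has mean at most $Cm^{1/4}$. The function $H$ is symmetric, and each corner of $R$ is uniform on $[0,1]^2$. So for every fixed $R'$,
\[
\E H(R,R')\le Cm^{-3/4},\qquad\E H(R,R')^2\le Cm^{-1/2}.
\]

Insert the bound on $\delta_{i,1}^{-1/2}$ into \eqref{corners} and expand. Each term corresponds to a directed graph on $[m]$. A vertex $i$ is either a sink, carrying the bracket, or has one outgoing arrow $i\to j$, carrying $H(R_i,R_j)$. Successively integrate out vertices without incoming arrows. Each arrow contributes at most $Cm^{-3/4}$, and each sink at most $Cm^{-3/4}\cdot m$.

What remains is a union of disjoint cycles. In a cycle of length $\ell$, integrate out one vertex by the Cauchy--Schwarz inequality, and then the remaining path. This gives at most $Cm^{-1/2}(Cm^{-3/4})^{\ell-2}\le(Cm^{-3/4})^\ell\cdot m$. Therefore \eqref{corners} is at most
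\[
(Cm^{-3/4})^m\sum_{\text{graphs}}m^{\#\text{sinks}+\#\text{cycles}}.
\]
There are at most $2^m$ choices for the set of vertices on cycles. If this set has $j$ elements, its permutations have total weight $m(m+1)\cdots(m+j-1)\le(2m)^j$. The choices at any other vertex have total weight at most $2m$. So the sum is at most $(4m)^m$, and \eqref{highmoments} follows.

Markov's inequality with $m$ a small multiple of $t^{16}$ gives
\[
\Prob(\|X\|>t\,q^{7/8})\le Ce^{-ct^{16}}.
\]
The planar $X_n$ is a submatrix of $X$ for $q=\max(p,n)\le Cp$. The periodic $X_n$ is a sum of boundedly many pieces to which Lemma~\ref{lem:torus} applies. In both cases we obtain $\Prob(p^{-3/4}\lambda_1(V_n)>t)\le Ce^{-ct^8}$, where finitely many small $p$ are absorbed in $C$. This bound passes to $\Lambda_1$. It also gives convergence of all moments in the planar ensemble, and $\E\Lambda_1^{2m}\le(Cm^{1/8})^{2m}$.

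For the lower bound, let $m$ be a perfect square. Split $[p]\times[n]$ into a $\sqrt m\times\sqrt m$ array of nearly equal rectangles. Write accordingly $\langle1,T_p1\rangle=\xi_1+\dots+\xi_m$. By Lemma~\ref{lem:known}~i), $\E\xi_i^2\ge cm^{-15/8}$ for large $p$. The Griffiths inequalities give
\[
\E\|T_p\|^{2m}\ge\E(\xi_1+\dots+\xi_m)^{2m}\ge\frac{(2m)!}{2^m}\,\E\prod_{i=1}^m\xi_i^2\ge\frac{(2m)!}{2^m}\prod_{i=1}^m\E\xi_i^2\ge(cm^{1/8})^m .
\]
Hence $\E\Lambda_1^m\ge(cm^{1/8})^m$. The Paley--Zygmund inequality, applied to $\Lambda_1^m$, yields $\Prob(\Lambda_1\ge cm^{1/8}/2)\ge e^{-Cm}$. Choosing the smallest square $m$ with $cm^{1/8}/2>t$ proves (ii).

\subsection{The case $y=0$}

By \eqref{lebowitz} and Lemma~\ref{lem:known}~i),
\[
\var V_n(i,i')\le\frac1{n^2}\sum_{j,j'\in[n]}\big(G(0,j-j')^2+G(i-i',j-j')^2\big)\le Cn^{-1/2}.
\]
Therefore
\begin{equation}\label{HS}
\E\|V_n-\Sigma_p\|_2^2\le Cp^2n^{-1/2}=Cp^{3/2}(p/n)^{1/2},
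\end{equation}
and $p^{-3/4}\|V_n-\Sigma_p\|_2\to0$ in probability. The matrix $p^{-3/4}\Sigma_p$ has the same nonzero eigenvalues as the operator on $L^2[0,1]$ with kernel $p^{1/4}G(\lceil ps\rceil-\lceil pt\rceil,0)$. This kernel is bounded by $C|s-t|^{-1/4}$ and converges a.e.\ to $A|s-t|^{-1/4}$. So it converges in $L^2([0,1]^2)$, and the Hoffman--Wielandt inequality proves (iii).\qed

\subsection{Proof of Corollary \ref{cor}}

The matrix $\Sigma_p$ does not depend on $n$. For the sequence $n=p^5$, \eqref{HS} gives $\|V_n-\Sigma_p\|\to0$ in probability. Theorem~\ref{thm:zipf} for this sequence thus shows that $\lambda_k(\Sigma_p)\sim\rho\,(p/k)^{3/4}$. Applying the theorem to the original sequence gives the first limit.

For the second limit, fix a large $L$. By Theorem~\ref{thm:edge}, $p^{-3/4}\lambda_1(V_n)$ is tight. So the terms with $j<L$ are $O(p^{-1/4}\log p)$ in probability, which is negligible because $k\to\infty$. The remaining terms are given by Theorem~\ref{thm:zipf}~(i), and
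\[
\sum_{L\le j\le k}p^{-1/4}j^{-3/4}\Big(\frac14\log(pj^3)+O(1)\Big)\sim(k/p)^{1/4}\log(pk^3).
\]
Letting $L\to\infty$ finishes the proof.\qed

\end{document}
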